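# A Short Proof of the Cumulative Regret Bound for Communication-Efficient Adaptive Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit CEAL, the algorithm of Salgia, Gabay, Zhao and Cohen for online stochastic optimization by $M$ clients and a server. We prove its logarithmic regret bound with one telescoping sum, in which the potential is the regret of the current round. The proof needs no event on which all gradient estimates are accurate, no bounds on epoch lengths, and no separate count of epochs. It also shows that the bound as originally printed omits an additive $M$ and an iterated logarithm. We prove that both are necessary, and that a simpler choice of batch sizes removes the second. The same sum controls the number of transmitted bits.

## I. Introduction

We revisit a problem in distributed online learning. For $T$ time steps, $M$ clients linked by a server query noisy gradients of a common smooth, strongly convex function on a subset of $\mathbb R^d$.

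Learning is scored by cumulative regret, which charges every query for its excess loss. A large batch gives an accurate gradient, but it is expensive when collected far from the minimizer.

Communication is scored by the total number of bits sent, which favors a few large batches and coarse messages. Salgia, Gabay, Zhao and Cohen [1] reconcile the two goals with Communication-Efficient Adaptive Learning (CEAL). This algorithm enlarges its batch whenever the estimated gradient is too small to be trusted. Their main theorem [1, Thm. IV.1] states that its regret is $\mathcal O(\log(MT)\log(M/\delta))$ with probability at least $1-\delta$.

### A. Main Results

We give a short proof of this guarantee for CEAL with its original parameters. A round that updates the iterate contracts the regret per round by a fixed factor, up to noise. A round that does not update certifies that the regret per round is small, again up to noise. Rounds of the second kind roughly quadruple the batch, so there are $\mathcal O(\log(MT))$ of them. Summing the two inequalities proves the theorem.

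The printed statement needs a correction. For the parameters of [1], the bound we prove is
$$\mathcal O\big(\log(MT)\,[\log(M/\delta)+\log\log(MT)]+M\big).$$
Terms of both additional kinds appear in the proof in [1] and are dropped in its last step. Proposition IV.4 shows that no proof can omit them.

Our argument covers a family of batch sizes at once. Deleting one factor $j^2$ from the original choice gives the printed bound plus the unavoidable $\mathcal O(M)$. Deleting the whole logarithmic factor gives regret $\mathcal O(\log(MT/\delta)+M)$ with $\mathcal O(d\log(MT/\delta))$ bits. All bounds hold simultaneously over horizons, and for step sizes up to $1/\beta$ rather than $1/(5\beta)$.

### B. Related Work

The only earlier analysis of CEAL that we know is the one in [1], which builds on the norm estimation routine of [2]. It has four stages:

1. A union bound makes all gradient estimates accurate.
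2. The stopping time of the routine is bounded from above and below.
3. Linear convergence and the lower bound on the stopping time limit the number of epochs.
4. The regret is maximized over gradient sequences using Lagrange multipliers.

Our proof needs none of these stages. It also avoids a gap in the first: the union bound there runs over batch sizes, although CEAL may use one batch size many times.

The tools we use are known. Choosing batch sizes by a norm test goes back at least to Byrd et al. [3]. Konečný and Richtárik [4] analyze deterministic direct search by the same split into iterations that make progress and iterations that certify a small gradient. Analyses of adaptive methods that tolerate inaccurate estimates appear in [5]–[7], and [5], [6] use potentials coupling the objective with an accuracy parameter. Exponentiating a drift inequality is classical [8] and is applied to stochastic gradient methods in [9]. The Gaussian averaging in Appendix A follows [10], and the message length count follows [1]. Our contribution is the choice of potential for CEAL and a single supermartingale that covers both outcomes of its test.

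## II. Problem Formulation

The function $f$ is $\alpha$-strongly convex and $\beta$-smooth on a convex set $\mathcal X\subseteq\mathbb R^d$, with minimizer $x^*$. In particular $\alpha\le\beta$, and for $x,y\in\mathcal X$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\beta2\|y-x\|^2,\qquad \|\nabla f(x)\|^2\ge2\alpha\,(f(x)-f(x^*)).\tag{1}$$

At time $t$, client $m$ queries $x_t^m$ and sees $\nabla f(x_t^m)+\xi_t^m$. The noise vectors are i.i.d., with $\mathbb E\exp\langle a,\xi_t^m\rangle\le\exp(\sigma^2\|a\|^2/(2d))$ for all $a\in\mathbb R^d$. The regret is
$$R(T)=\sum_{m=1}^M\sum_{t=1}^T\,[f(x_t^m)-f(x^*)].$$
The uplink cost $C_{\rm u}(T)$ is the number of bits sent per client, averaged over clients. The downlink cost $C_{\rm d}(T)$ is the number of bits the server broadcasts.

CEAL does not project its iterates, so it is defined only while they remain in $\mathcal X$. This is taken for granted in [1]. Below, "all $T$" means all horizons up to which the run is defined, which is every horizon if $\mathcal X=\mathbb R^d$.

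We condition on the initial point $x_1$. Constants in $\mathcal O(\cdot)$ depend only on $\alpha,\beta,\sigma$, the step size, and an upper bound on $f(x_1)-f(x^*)$. A compact $\mathcal X$, as in [1], supplies such a bound. Logarithms inside $\mathcal O(\cdot)$ are taken to be at least $1$.

## III. Algorithm Description

We recall CEAL, indexing it by passes through its main loop, which we call *rounds*.

### A. Basic Structure of CEAL

Round $n$ starts from a point $x_n$ and a *level* $j=j_n$, with $j_1=1$. It lasts $s_j$ time steps.

1. Each client $m$ averages $s_j$ gradient samples at $x_n$ to get $\hat g_n^m$. It sends $Q(\hat g_n^m,\gamma_j,G_j+B_j)$, where $Q$ is the quantizer of Section III-C.
2. The server averages the $M$ messages to get $\hat g_n$.
3. If $\|\hat g_n\|\ge4\tau_j$, the round is *accepted*. The server broadcasts $q_n=Q(\hat g_n,\phi_j,B_j+\tau_j)$, and $(x_{n+1},j_{n+1})=(x_n-\eta q_n,\ j)$.
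4. Otherwise the round is *rejected*, and $(x_{n+1},j_{n+1})=(x_n,\ j+1)$.

### B. The round lengths

The thresholds and batch sizes are
$$\tau_j=\tfrac32\,2^{-j},\qquad s_j=\lceil40\sigma^2L_j4^j/M\rceil .$$
The choice in [1] is $L_j=\log(16Mj^2/\delta)$. We allow any sequence with
$$1\le L_j\le L_{j+1}\le2L_j.\tag{2}$$
The original choice qualifies, since $L_j\ge\log16$ and $L_{j+1}-L_j\le\log4$.

### C. The Communication Strategy

**Quantization.** Let $h=2r/\lceil2r\sqrt d/\varepsilon\rceil\le\varepsilon/\sqrt d$. The map $Q(y,\varepsilon,r)$ rounds each coordinate of $y$, independently and without bias, to one of its two neighbors in the grid $-r+h\mathbb Z$. Hence $\|Q(y,\varepsilon,r)-y\|\le\varepsilon$. In [1] the grid stops at $\pm r$, and $Q$ is specified only for $\|y\|\le r$. Continuing the grid defines $Q$ everywhere and changes no run on which the original is defined.

The resolutions are $\gamma_j=\gamma_0\sigma/\sqrt{s_j}$ and $\phi_j=\phi_0\tau_j$, with $\gamma_0,\phi_0\in(0,1)$. The radii are given by $B_j=\min\{10\tau_j,1\}$ and $G_j=(4\sigma/\sqrt{s_j})\big(1+\sqrt{\log(4Mj^2/\delta)/(2d)}\big)$.

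**Encoding.** A rounded coordinate $z$ is sent in unary. With its sign and a delimiter, it takes $|z|/h+\mathcal O(1)$ bits. One further bit per round announces the outcome of the test.

## IV. Performance Analysis

We use the notation
$$\Delta_n=f(x_n)-f(x^*),\quad g_n=\nabla f(x_n),\quad u_n=\hat g_n-g_n,\quad \theta=\alpha\eta/2 .$$
Note that $\theta\le1/2$ when $\eta\le1/\beta$. Let $\mathbb E_n$ denote expectation given the history before round $n$. In statements about round $n$, we write $j$ for $j_n$.

Let $N$ be the round containing time $T$, and put
$$J=\lceil\log_4(1+MT/\sigma^2)\rceil=\mathcal O(\log(MT)).$$
Since $s_J>T$, we always have $j_N\le J$.

We use Ville's maximal inequality for nonnegative supermartingales [11] in the following form. Suppose $D_n$ is determined by the first $n$ rounds and $\mathbb E_n e^{D_n}\le1$. Then, with probability at least $1-\delta$,
$$\sum_{n\le k}D_n\le\log(1/\delta)\quad\text{for all }k\ge0.\tag{3}$$
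We set $D_n=0$ for any round that never starts.

### A. Regret analysis

**Theorem IV.1.** *Run CEAL with $0<\eta\le1/\beta$ and any sequence satisfying (2). For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $T$,*
$$R(T)=\mathcal O\Big(\sum_{j=1}^JL_j+\log\frac1\delta+M\Big).$$
*In particular, the following bounds hold.*

| $L_j$ | $R(T)$ |
|---|---|
| $\log(16Mj^2/\delta)$, as in [1] | $\mathcal O(\log(MT)[\log(M/\delta)+\log\log(MT)]+M)$ |
| $\log(16M/\delta)$ | $\mathcal O(\log(MT)\log(M/\delta)+M)$ |
| $1$ | $\mathcal O(\log(MT/\delta)+M)$ |

*Proof.* We need two facts about a single round. The first controls the estimation error.

**Lemma IV.2.** *The variable $Z_n=Ms_j\|u_n\|^2/(5\sigma^2)$ satisfies $\mathbb E_n e^{Z_n-1}\le1$.*

The second is deterministic and holds however large that error is.

**Lemma IV.3.** *In an accepted round, $\Delta_{n+1}\le(1-\theta)\Delta_n+\eta\,(\tfrac54\|u_n\|^2-\tau_j^2)$. In a rejected round, $\alpha\Delta_{n+1}\le16\tau_j^2+\|u_n\|^2$.*

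Define
$$w_j=\frac{Ms_j}{40\sigma^24^j},\qquad V_n=\alpha\,w_j4^j\Delta_n .$$
The regret of a full round is then $Ms_j\Delta_n=(40\sigma^2/\alpha)V_n$. Up to (6) below, we use only these properties of the weights:
$$1\le w_j\le\frac{Ms_j}{40\sigma^24^j},\qquad w_{j+1}\le2w_j.\tag{4}$$
The last one holds because (2) gives $s_{j+1}\le8s_j$.

We have $4^j\tau_j^2=9/4$ and $8w_j4^j\|u_n\|^2\le Z_n$. Lemma IV.3 therefore gives
$$V_{n+1}\le\begin{cases}(1-\theta)V_n+\theta(Z_n-4w_j)&\text{if round $n$ is accepted,}\\ Z_n+288w_j&\text{if it is rejected.}\end{cases}$$
Set $D_n=\theta(Z_n-3)$ in the first case and $D_n=Z_n-1+\log\theta$ in the second. Since $w_j\ge1$ and $V_n\ge0$, both cases imply
$$\theta(V_n+w_j)\le V_n-V_{n+1}+D_n+\Big(290w_j+\log\frac1\theta\Big)\mathbf 1\{n\text{ is rejected}\}.\tag{5}$$

The outcome of the test depends on the noise, so we bound $e^{D_n}$ by the sum of its two possible expressions. By Lemma IV.2 and Jensen's inequality,
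$$\mathbb E_ne^{D_n}\le e^{-2\theta}\,\mathbb E_ne^{\theta(Z_n-1)}+\theta\,\mathbb E_ne^{Z_n-1}\le e^{-2\theta}+\theta\le1 .$$
The last step holds because $e^{-2\theta}+\theta$ is convex and is at most $1$ at $\theta=0$ and $\theta=1/2$. Thus (3) applies.

Now sum (5) over $n<N$. These rounds contain exactly one rejection at each level below $j_N$, and $j_N\le J$. Move $V_N$ to the left and use $V_N\ge\theta V_N$. With probability at least $1-\delta$, for all $T$,
$$\theta\sum_{n\le N}V_n+\theta\sum_{n<N}w_{j_n}\le V_1+\log\frac1\delta+\sum_{j\le J}\Big(290w_j+\log\frac1\theta\Big).\tag{6}$$

Finally,
$$R(T)\le\frac{40\sigma^2}{\alpha}\sum_{n\le N}V_n,\qquad V_1=4\alpha\Delta_1w_1,\qquad J\le\sum_{j\le J}w_j\le\sum_{j\le J}L_j+\frac M{120\sigma^2},$$
where the last bound uses $\lceil z\rceil\le z+1$. Combining these with (6) proves the theorem. ∎

Lemmas IV.2 and IV.3 are proved in Appendices A and B. The next result, which the proof above does not use, shows that the two corrections to [1, Thm. IV.1] are forced.

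**Proposition IV.4.** *Every run has $R(T)\ge M\Delta_1$ for $T\ge1$. Moreover, fix $M$ and $\delta$, and let $L_j=\log(16Mj^2/\delta)$. There is an instance, with parameters allowed in [1], on which every run from $x_1\ne x^*$ satisfies, as $T\to\infty$,*
$$R(T)=\Omega(\log T\,\log\log T),\qquad C_{\rm u}(T)=\Omega\big(\log T\,\sqrt{\log\log T}\big).$$

Its proof is in Appendix C.

### B. Communication Cost

Inequality (6) with constant weights also bounds the communication. Here we assume $\nabla f(x^*)=0$, which [1] uses implicitly when it bounds the gradient by the optimality gap.

**Theorem IV.5.** *In the setting of Theorem IV.1, suppose $\nabla f(x^*)=0$, and let $H=J+\log(3/\delta)/L_1$. With probability at least $1-\delta$, for all $T$,*
$$N=\mathcal O(H),\qquad C_{\rm u}(T)=\mathcal O\Big(\frac{dH}{\gamma_0}\sqrt{1+\frac{L_J}M}\Big),\qquad C_{\rm d}(T)=\mathcal O\Big(\frac{dH}{\phi_0}\Big).$$

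For the first two sequences in Theorem IV.1, $H=\mathcal O(\log(MT))$. For the third, $H=\mathcal O(\log(MT/\delta))$. With either constant sequence and fixed $\delta$, the square root is bounded, and we obtain the orders stated in [1, Thm. IV.4]. With the original sequence, Proposition IV.4 shows that the square root cannot be omitted.

*Proof.* The length of a message is governed by the following lemma.

**Lemma IV.6.** *Each message $Q(y,\varepsilon,r)$ sent by CEAL has $\mathcal O(d(1+\|y\|/\varepsilon))$ bits.*

The constant weights $w_j=L_1$ satisfy (4). Apply (6) to them with failure probability $\delta/3$, and divide by $\theta L_1$. Since $\|g_n\|^2\le\beta^2\|x_n-x^*\|^2\le2\beta^2\Delta_n/\alpha$, we get
$$N+\sum_{n\le N}4^{j_n}\|g_n\|^2=\mathcal O(H).\tag{7}$$

Let $Y_n^m=s_j\|\hat g_n^m-g_n\|^2/(4\sigma^2)$. Given the past, these variables are independent over $m$. By (9) in Appendix A with $v=\sigma^2/s_j$, each satisfies $\mathbb E_ne^{Y_n^m-1}\le1$. Apply (3) to $Z_n-1$ and to $\sum_m(Y_n^m-1)$, each with failure probability $\delta/3$. Since $\log(3/\delta)\le L_1H$,
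$$\sum_{n\le N}Z_n\le N+L_1H,\qquad\frac1M\sum_{n\le N}\sum_mY_n^m\le N+\frac{L_1H}M.\tag{8}$$

Recall that $Z_n\ge8L_14^j\|u_n\|^2$, and note that $s_j\le4^j(1+40\sigma^2L_J/M)$ for $j\le J$. Splitting each estimate into $g_n$ and its error, we deduce from (7) and (8) that
$$\sum_{n\le N}\frac{\|\hat g_n\|^2}{\phi_{j_n}^2}=\mathcal O\Big(\frac H{\phi_0^2}\Big),\qquad\frac1M\sum_{n\le N}\sum_m\frac{\|\hat g_n^m\|^2}{\gamma_{j_n}^2}=\mathcal O\Big(\frac H{\gamma_0^2}\Big(1+\frac{L_J}M\Big)\Big).$$
The theorem follows from Lemma IV.6, the Cauchy–Schwarz inequality and $N=\mathcal O(H)$. ∎

Lemma IV.6 is proved in Appendix B.

## V. Conclusion

The regret of CEAL can be bounded by summing one inequality over its rounds, and the same sum with other weights bounds its communication. The argument charges inaccurate gradient estimates to the sum instead of excluding them. As a result, the batch sizes need no logarithmic confidence factor. Like [1], we have not treated projected updates. A minimizer on the boundary with nonzero gradient would call for a different test.

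## References

[1] S. Salgia, T. Gabay, Q. Zhao and K. Cohen, "A communication-efficient adaptive algorithm for federated learning under cumulative regret," arXiv:2301.08869; *IEEE Trans. Signal Process.*, vol. 72, pp. 735–743, 2024. Our numbering and comments refer to the arXiv version.

[2] S. Salgia and Q. Zhao, "Distributed linear bandits under communication constraints," arXiv:2211.02212.

[3] R. H. Byrd, G. M. Chin, J. Nocedal and Y. Wu, "Sample size selection in optimization methods for machine learning," *Math. Program.*, vol. 134, 2012.

[4] J. Konečný and P. Richtárik, "Simple complexity analysis of simplified direct search," arXiv:1410.0390.

[5] J. Blanchet, C. Cartis, M. Menickelly and K. Scheinberg, "Convergence rate analysis of a stochastic trust region method via supermartingales," arXiv:1609.07428.

[6] C. Paquette and K. Scheinberg, "A stochastic line search method with convergence rate analysis," arXiv:1807.07994.

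[7] B. Jin, K. Scheinberg and M. Xie, "High probability complexity bounds for adaptive step search based on stochastic oracles," arXiv:2106.06454.

[8] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.

[9] Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene and H. L. Nguyen, "High probability convergence of stochastic gradient methods," arXiv:2302.14843.

[10] D. Hsu, S. M. Kakade and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," arXiv:1110.2842.

[11] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

## Appendix A. The Estimation Error

Say that a random vector $U\in\mathbb R^d$ has *proxy* $v$ if $\mathbb E\exp\langle a,U\rangle\le\exp(v\|a\|^2/(2d))$ for all $a$. For such a $U$ and an independent standard Gaussian vector $\zeta$,
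$$\mathbb E\exp\frac{\|U\|^2}{4v}=\mathbb E\exp\frac{\langle\zeta,U\rangle}{\sqrt{2v}}\le\mathbb E\exp\frac{\|\zeta\|^2}{4d}=\Big(1-\frac1{2d}\Big)^{-d/2}\le\sqrt2<e.\tag{9}$$
The bound $\sqrt2$ follows from Bernoulli's inequality.

*Proof of Lemma IV.2.* Condition on the past. The error $u_n$ is an average of $Ms_j$ fresh noise vectors plus an average of $M$ rounding errors. The first average has proxy $\sigma^2/(Ms_j)$.

Given the samples, the coordinates of the rounding errors are independent and centered, and each lies in an interval of length $h\le\gamma_j/\sqrt d$. Hoeffding's lemma [12] bounds the moment generating function of such a variable by $\exp(\lambda^2h^2/8)$. So the second average has conditional proxy $\gamma_j^2/(4M)\le\sigma^2/(4Ms_j)$.

By the tower property, $u_n$ has proxy $5\sigma^2/(4Ms_j)$. Now apply (9). ∎

## Appendix B. Proofs of Helper Lemmas

### A. Proof of Lemma IV.3

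We drop the indices $n$ and $j$. In a rejected round the point does not move, and (1) gives
$$2\alpha\Delta\le\|\hat g-u\|^2\le32\tau^2+2\|u\|^2 .$$

In an accepted round, (1) and $\beta\eta\le1$ give the standard inexact descent bound
$$\Delta_{n+1}\le\Delta-\eta\langle g,q\rangle+\tfrac\eta2\|q\|^2=\Delta-\tfrac\eta2\|g\|^2+\tfrac\eta2\|q-g\|^2 .$$
Since $\|q-\hat g\|\le\tau$, we have $\|q-g\|^2\le2\tau^2+2\|u\|^2$. Acceptance gives $16\tau^2\le\|g+u\|^2\le2\|g\|^2+2\|u\|^2$, so $\|g\|^2\ge8\tau^2-\|u\|^2$. Averaging this with $\|g\|^2\ge2\alpha\Delta$ yields
$$\|g\|^2\ge\alpha\Delta+4\tau^2-\tfrac12\|u\|^2 .$$
Substituting the bounds on $\|g\|^2$ and $\|q-g\|^2$ into the descent bound proves the claim. ∎

### B. Proof of Lemma IV.6

Both uses of the quantizer have $r\ge\varepsilon$, so $h\ge\varepsilon/(2\sqrt d)$. Rounding moves each coordinate by at most $h$. The message length is therefore at most $\|y\|_1/h+\mathcal O(d)\le2d\|y\|/\varepsilon+\mathcal O(d)$. ∎

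## Appendix C. Proof of Proposition IV.4

The first time step alone costs $M\Delta_1$.

For the second claim, take $f(x)=x^2/2$ on $[-1,1]$ with zero noise, which satisfies the noise assumption with $\sigma=1$. Take $\eta=1/6$ and $\gamma_0<M^{-1/2}$. The only estimation error comes from rounding, so $|u_n|\le\gamma_j\le\tau_j$. By symmetry, assume $x_1>0$. We claim that in every round
$$\min\{x_1,\tau_j\}\le x_n\le\min\{1,10\tau_j\}=B_j.\tag{10}$$

This holds for $n=1$. A rejection implies $x_n<5\tau_j=10\tau_{j+1}$, which preserves (10). An acceptance implies $x_n\ge3\tau_j$ and $3\tau_j\le q_n\le x_n+2\tau_j$. Hence $\tau_j\le x_{n+1}\le x_n-\tau_j/2$, which also preserves (10). By (10), every quantizer input lies within the radius prescribed in [1], so the continued grid is never used.

Each acceptance at level $j$ lowers the iterate by at least $\tau_j/2$, starting from at most $10\tau_j$. So every level has at most $21$ rounds. For fixed $M$ and $\delta$, the first $k$ levels therefore end by time $21\sum_{j\le k}s_j=\mathcal O(5^k)$. Thus $\Omega(\log T)$ levels are completed by time $T$.

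All but finitely many levels have $\tau_j\le x_1$. By (10), each such completed level costs regret at least
$$Ms_j\tau_j^2/2\ge45L_j\ge90\log j .$$
It also costs each client at least $\tau_j/\gamma_j-\mathcal O(1)=\Omega(\sqrt{\log j})$ bits. Summing over the completed levels gives both lower bounds. ∎
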